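\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label={\normalfont(\roman*)},leftmargin=1.6cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Sh}{\mathcal{S}_1}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}

\title{Optimal Feature Reduction for Sparse-Group Lasso and Overlapping Regularizers via Comparison of Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

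\begin{abstract}
The two-layer rule TLFre of Wang and Ye removes inactive groups and features from Sparse-Group Lasso (SGL) before the problem is solved. Later safe rules for SGL locate the dual solution more accurately, but apply the same two tests. We improve the tests and widen their scope. For SGL, we give a \textbf{co}upled \textbf{f}eature \textbf{re}duction rule (CoFre) in closed form. It discards everything that TLFre discards, and on some instances it certifies a parameter step longer by a factor of order $\sqrt n$, where $n$ is the group size. For standardized features it is \emph{optimal} among all safe rules that read the same inputs. We then give a \textbf{prox}imal \textbf{f}eature \textbf{re}duction rule (ProxFre) for a class of regularizers that contains \emph{arbitrary sums} of overlapping group, fused and sorted $\ell_1$ penalties. Given an interval for each dual correlation, one proximal step returns exactly the features that can be active. As the intervals shrink, ProxFre finds every zero that is stable under perturbation, with no nondegeneracy assumption. We also show that its condition on the regularizer is necessary, and that exact screening becomes NP-hard just beyond the permitted interval width.
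\end{abstract}

\section{Introduction}

Sparse-Group Lasso (SGL) \cite{Simon} selects groups of features, and features within those groups, by adding two sparsity-inducing penalties. Safe screening, introduced by El Ghaoui et al.\ \cite{SAFE}, reduces the size of such problems by certifying in advance that some coefficients vanish. Wang and Ye \cite{TLFre} gave the first safe rule for SGL, called TLFre. It encloses the dual solution in a ball, and then applies one test to each group and another to each feature.

Subsequent progress has mainly concerned the enclosure. GAP safe rules \cite{GAP} build a ball from any feasible primal-dual pair, and Dynamic Sasvi \cite{Sasvi} and the RYU ball \cite{RYU} give smaller regions. The two tests that \cite{GAP} applies to its ball are those of TLFre. The more aggressive rule of \cite{DFR} is not safe.

Other combinations of penalties have been treated one at a time. There are safe rules for tree Lasso \cite{MLFre}, fused Lasso \cite{WFY,Shang} and SLOPE \cite{EH}. For overlapping groups, Lee and Xing \cite{LX} use only the groups nested in the one being tested. Bai, Poon and Liang \cite{BPL} give a stronger certificate and use it in a working-set method. However, their Table 1 shows that it can miss inactive groups even at the exact solution.

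In this paper, we determine the best possible tests, first for SGL and then for a large class of regularizers.
\begin{enumerate}
\item For SGL, CoFre asks whether a \emph{single} candidate can activate both a group and a given feature. It contains the main theorem of \cite{TLFre} and the rule of \cite{GAP}, and costs $O(n\log n)$ for a group of size $n$. It is optimal when the columns of a group have equal norms. Otherwise, a polynomial-time refinement is optimal up to a factor $1+\varepsilon$ in the radius (Theorem \ref{thm:cofre}).
\item For every \emph{sign-determined} regularizer, ProxFre is safe and optimal given intervals for the dual correlations (Theorem \ref{thm:prox}). The class is closed under sums and includes all the penalties named above. The intervals may have any width if the regularizer is invariant under sign changes. Otherwise, their half-widths may be as large as the $\ell_1$ weight. With short enough intervals, ProxFre discards exactly the stable zeros (Theorem \ref{thm:stable}).
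\item Neither the condition on the regularizer nor the bound on the width can be dropped (Theorems \ref{thm:necessary} and \ref{thm:hard}).
\end{enumerate}
Optimality is always relative to the inputs of a rule, which we specify in Section \ref{sec:basics}. We do not propose a new dual region, so the gains add to those of \cite{GAP,Sasvi,RYU}.

Several ingredients have precedents. The norm that a structured penalty induces on the zero coordinates is used in \cite{JAB,Bach}. For total variation and Lov\'asz extensions, it is known that the signs of a proximal point depend on the separable term only through its derivative at zero \cite{CD,Bach}; our comparison lemma extends this to penalties that need not be polyhedral or submodular. For SLOPE, upper bounds on the correlations are converted into supersets of the support in \cite{Larsson,EH}. In that case our contribution is the optimality, and we claim no strict gain. Stability of supports without nondegeneracy is studied in \cite{FMP}.

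Section \ref{sec:basics} fixes the setting, and Section \ref{sec:sgl} develops CoFre. Section \ref{sec:sign} introduces sign-determined regularizers, and Section \ref{sec:prox} develops ProxFre. Section \ref{sec:ext} treats tree Lasso and nonnegative models.

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\X_h\|_2$ for the spectral norm of the columns indexed by $h$, and $\|\beta\|_{1,\rho}=\sum_i\rho_i|\beta_i|$. The shrinkage operator is $[\Sh(\xi)]_i=(|\xi_i|-1)_+\sgn\xi_i$, and $\prox_\Omega(c)$ minimizes $\Omega+\frac12\|\cdot-c\|^2$. The vector $z_T$ keeps the entries of $z$ in $T$ and is zero elsewhere. Two vectors are \emph{disjoint} if their supports are. We write $z\preceq z'$ if $\sgn z_i=\sgn z'_i$ for all $i\in\supp z$. The one-sided derivative of $F$ at $z$ in direction $d$ is $F'(z;d)$.

\section{Basics and Motivation}\label{sec:basics}

Fix $\lambda>0$ and a convex function $\Omega:\R^p\to\R$. For data $\X\in\R^{N\times p}$ and $\y\in\R^N$, consider
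\begin{equation}\label{prob}
\min_{\beta\in\R^p}\ \tfrac12\|\y-\X\beta\|^2+\lambda\Omega(\beta),
\end{equation}
which we assume has a solution. A vector $\beta^*$ is a solution if and only if
\begin{equation}\label{kkt}
\xi^*:=\X^T\theta^*\in\partial\Omega(\beta^*),\qquad\text{where }\theta^*=(\y-\X\beta^*)/\lambda.
\end{equation}
All solutions share the dual solution $\theta^*$, and hence the dual correlations $\xi^*$. SGL is the case $\Omega(\beta)=\|\beta\|_1+\sum_gw_g\|\beta_g\|$, where the groups partition the features and $w_g>0$. In \cite{TLFre}, $w_g=\alpha\sqrt{n_g}$ with $n_g$ the group size.

\begin{definition}
Let $\cH$ be a family of index sets that contains the singletons. A \emph{summary} $(c,r,\sigma)$ consists of $c\in\R^p$, $r>0$ and numbers $\sigma_h>0$, $h\in\cH$. Data $(\X,\y)$, with any number of samples, \emph{fit} the summary if there is a vector $\mathbf o$ such that
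\[
\X^T\mathbf o=c,\qquad\|\theta^*-\mathbf o\|\le r,\qquad\|\X_h\|_2\le\sigma_h\quad(h\in\cH).
\]
A rule that reads a summary is \emph{safe} if the features it discards vanish in every solution, for all data that fit.
\end{definition}

Data that fit satisfy $\|\xi_h^*-c_h\|\le r\sigma_h$ for $h\in\cH$. For SGL, let $\cH$ consist of the singletons and the groups. The tests of TLFre \cite[Theorem 17]{TLFre} are then
\begin{align}
s_g^*:=\max\{\|\Sh(\xi)\|:\|\xi-c_g\|\le r\sigma_g\}<w_g&\ \Rightarrow\ \beta^*_g=0,\tag{$\mathcal L_1$}\label{L1}\\
|c_i|+r\sigma_i\le1&\ \Rightarrow\ \beta_i^*=0.\tag{$\mathcal L_2$}\label{L2}
\end{align}
To prove that a rule cannot be improved, we must produce data on which a retained feature is active. The next lemma reduces this to finding a subgradient.

\begin{lemma}\label{lem:real}
Suppose that $\xi\in\partial\Omega(\beta)$ and $\|\xi_h-c_h\|<r\sigma_h$ for all $h\in\cH$. Then some data fit $(c,r,\sigma)$, have $\xi^*=\xi$, and have $\beta$ as their unique solution.
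\end{lemma}
\begin{proof}
Choose $r_0\in(0,r)$ for which the strict inequalities still hold. Let $\X$ have the rows $(\xi-c)^T/r_0$ and $\eta c^T$, followed by the block $\eta I_p$. Then
\[
\|\X_h\|_2^2\le\|\xi_h-c_h\|^2/r_0^2+\eta^2(\|c_h\|^2+1)\le\sigma_h^2
\]
for small $\eta>0$. Put $\mathbf o=\e_2/\eta$, $\theta=\mathbf o+r_0\e_1$ and $\y=\X\beta+\lambda\theta$. We have $\X^T\mathbf o=c$ and $\X^T\theta=\xi$, so (\ref{kkt}) holds with $\theta^*=\theta$. The solution is unique because $\X$ has full column rank.
\end{proof}

\section{The Coupled Screening Rule for SGL}\label{sec:sgl}

We motivate the rule in Section \ref{ssec:motiv}, solve the resulting optimization problems in Section \ref{ssec:extreme}, and state the rule in Section \ref{ssec:cofre}.

\subsection{Motivation of the Rule via KKT Conditions}\label{ssec:motiv}

Fix a group $g$, number its features $1,\dots,n$, and write $w=w_g$, $R=r\sigma_g$ and $\rho_j=\min(r\sigma_j,R)$. After changing the signs of some columns, we may assume that $c\ge0$. Then both $\xi_g^*$ and $|\xi_g^*|$ lie in
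\[
\Xi=\{\xi\in\R^n:\|\xi-c_g\|\le R,\ |\xi_j-c_j|\le\rho_j\text{ for all }j\}.
\]
If $\beta_g^*\ne0$, then (\ref{kkt}) gives $\Sh(\xi_g^*)=w\beta_g^*/\|\beta_g^*\|$. Hence
\begin{equation}\label{active}
\beta_i^*\ne0\ \Rightarrow\ |\xi_i^*|>1\ \text{ and }\ \|\Sh(\xi_g^*)\|=w.
\end{equation}
TLFre checks these two conditions separately, each against part of the constraints defining $\Xi$. To check them together, for each $i$ with $c_i+\rho_i>1$ let
\[
\Xi^i=\{\xi\in\Xi:\xi_i\ge1\},\qquad L_i=\min_{\xi\in\Xi^i}\|\Sh(\xi)\|,\qquad U_i=\max_{\xi\in\Xi^i}\|\Sh(\xi)\|.
\]
Feature $i$ can be active only if $L_i\le w\le U_i$.

\subsection{Solving for the Extreme Values}\label{ssec:extreme}

The problem defining $U_i$ is nonconvex, but it can be solved by sorting. Let $a_j=c_j-1$, $q_j=(-a_j)_+$ and $f_j(t)=(a_j+\sqrt t)_+^2$. Let $\cP=\{j:a_j>0\}$ and $\cN=\{j:a_j\le0\}$.

\begin{theorem}\label{thm:extreme}
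Suppose that $c_i+\rho_i>1$. For $j\in\cP$ put $\delta_j=\min(\rho_j,\mu a_j)$, with $\mu>0$ chosen so that $\sum_{\cP}\delta_j^2=\min(R^2-q_i^2,\sum_{\cP}\rho_j^2)$. Let $B=R^2-\sum_{\cP}\delta_j^2$.
\begin{enumerate}
\item We have $L_i^2=\sum_{\cP}(a_j-\delta_j)_+^2$ and $U_i^2=\sum_{\cP}(a_j+\delta_j)^2+V_i$, where
\begin{equation}\label{V}
V_i=\max\Big\{\sum_{\cN}f_j(t_j):\ 0\le t_j\le\rho_j^2,\ \sum_{\cN}t_j\le B,\ t_i\ge q_i^2\text{ if }i\in\cN\Big\}.
\end{equation}
\item Suppose that $\rho_j=\bar\rho$ for all $j\in\cN$. For $J\subseteq\cN$, listed as $j_0,j_1,\dots$ in decreasing order of $a_j$, let $W_J(t)=\sum_kf_{j_k}\big(\min\{\bar\rho^2,(t-k\bar\rho^2)_+\}\big)$. Then $V_i=W_{\cN}(B)$ if $i\in\cP$. If $i\in\cN$, then
\[
V_i=\max\big\{f_i(t)+W_{\cN\setminus\{i\}}(B-t):\ t\in\{q_i^2,\ \bar\rho^2,\ B\bmod\bar\rho^2\}\cap[q_i^2,B]\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
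(i) For $\xi\in\Xi^i$, the numbers $\delta'_j=\min(a_j,|\xi_j-c_j|)$, $j\in\cP$, satisfy
\[
0\le\delta_j'\le\rho_j,\qquad\sum\nolimits_{\cP}(\delta'_j)^2\le R^2-q_i^2,
\]
and $\|\Sh(\xi)\|^2\ge\sum_{\cP}(a_j-\delta_j')^2$. By the KKT conditions, the last sum is minimized under these constraints at $\delta'_j=\min(\rho_j,\min(\mu,1)a_j)=\min(a_j,\delta_j)$. The bound is attained by taking $\xi_j=c_j-\delta'_j$ on $\cP$, $\xi_i=1$ if $i\in\cN$, and $\xi_j=c_j$ elsewhere. This gives $L_i$.

For $U_i$, put $t_j=(\xi_j-c_j)^2$. Replacing each $\xi_j$ by $c_j+\sqrt{t_j}$ preserves feasibility and does not decrease the objective. So $U_i^2$ is the maximum of $\sum_jf_j(t_j)$ subject to $0\le t_j\le\rho_j^2$, $t_i\ge q_i^2$ and $\sum_jt_j\le R^2$. The slope
\[
f_j'(t)=(1+a_j/\sqrt t)_+
\]
exceeds $1$ for $j\in\cP$ and is at most $1$ for $j\in\cN$. Moving unused budget, or budget from $\cN$, to $\cP$ therefore strictly increases the objective. Thus $\cP$ receives the largest feasible total, namely $\sum_{\cP}\delta_j^2$, and $B$ remains for $\cN$. On $\cP$ the functions $f_j$ are concave. At $t_j=\delta_j^2$ their slopes equal $1+1/\mu$ where $\delta_j<\rho_j$, and are at least $1+1/\mu$ where $\delta_j=\rho_j$. This allocation is therefore optimal.

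(ii) On $\cN$ the functions $f_j$ are convex and nondecreasing. First maximize $\sum_Jf_j(t_j)$ subject to $0\le t_j\le\bar\rho^2$ and $\sum_Jt_j\le t$. The maximum is attained at a vertex of the face $\sum_Jt_j=\min(t,|J|\bar\rho^2)$, and these vertices are the permutations of the allocation in $W_J(t)$. As $f_j'$ is nondecreasing in $a_j$, a swap that gives the larger budget to the larger $a_j$ does not decrease the objective. So the maximum is $W_J(t)$, which settles the case $i\in\cP$.

If $i\in\cN$, take a maximizing vertex in (\ref{V}). Either $t_i\in\{q_i^2,\bar\rho^2\}$, or the sum constraint is tight and all other $t_j$ lie in $\{0,\bar\rho^2\}$. In the latter case $t_i=B\bmod\bar\rho^2$.
\end{proof}

For arbitrary column norms, let $\overline U_i$ be the value obtained by replacing every $\rho_j$ in (\ref{V}) with $\max_{\cN}\rho_j$. It has the closed form of part (ii). It is attained at a point with $\|\xi-c_g\|\le R$, so
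\begin{equation}\label{sandwich}
U_i\le\overline U_i\le s_g^*.
\end{equation}

\subsection{The Proposed Rule and Its Optimality}\label{ssec:cofre}

\begin{theorem}\label{thm:cofre}
For SGL, suppose that the data fit $(c,r,\sigma)$, with signs chosen so that $c\ge0$. Discard feature $i$ of group $g$ if
\begin{equation}\tag{CoFre}\label{cofre}
c_i+\rho_i\le1,\qquad\text{or else}\qquad w_g\notin[L_i,\overline U_i].
\end{equation}
\begin{enumerate}
\item The rule is safe and discards every feature that (\ref{L1}) or (\ref{L2}) discards. It takes $O(n\log n)$ operations for all $n$ features of a group.
\item Suppose that the $\sigma_j$, $j\in g$, are equal. If feature $i\in g$ is retained, then for every $r'>r$ some data fit $(c,r',\sigma)$ and have a unique solution in which $i$ is active.
\item For arbitrary $\sigma_j$ and $\varepsilon>0$, one can compute $\widetilde U_i\in[U_i,\overline U_i]$ in time polynomial in $n$ and $1/\varepsilon$, such that the rule with $\widetilde U_i$ in place of $\overline U_i$ satisfies the conclusion of (ii) for every $r'>\sqrt{1+\varepsilon}\,r$.
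\end{enumerate}
\end{theorem}

\begin{proof}
(i) Safety and the comparison follow from (\ref{active}) and (\ref{sandwich}). Sort $\cP$ by $\rho_j/a_j$ and $\cN$ by $a_j$, and store prefix sums. For each $i$, a binary search finds $\mu$, and the formulas of Theorem \ref{thm:extreme} then take $O(\log n)$ operations.

(ii) Here $\overline U_i=U_i$. Since $\Xi^i$ is connected, it contains a point $\xi$ with $\|\Sh(\xi)\|=w$. For $t>0$ put
\[
\beta_g=\Sh(\xi)+t\e_i,\qquad\xi'_g=\xi-\Sh(\xi)+w\beta_g/\|\beta_g\|.
\]
Since $\xi_i\ge1$, we have $\beta_i>0$ and $\xi-\Sh(\xi)\in\partial\|\beta_g\|_1$. On every other group $h$, put $\beta_h=0$ and $\xi'_h=\xi^*_h$. A subgradient of a norm at any point is also a subgradient at zero, so $\xi'\in\partial\Omega(\beta)$. As $t\downarrow0$ we have $\xi'_g\to\xi$, so Lemma \ref{lem:real} applies with radius $r'$ for small $t$.

(iii) We round as in the standard approximation scheme for knapsack. Maximize $\sum_{\cN}f_j(\min(t_j,\rho_j^2))$ over nonnegative multiples $t_j$ of $\varepsilon R^2/n$, subject to $\sum_{\cN}t_j\le B+\varepsilon R^2$ and to $t_i\ge q_i^2$ if $i\in\cN$. This is a dynamic program with $O(n+n/\varepsilon)$ budget levels. Rounding a maximizer of (\ref{V}) upward shows that its value is at least $V_i$. Let $\widetilde U_i$ be the smaller of $\overline U_i$ and the resulting bound on $U_i$. That bound is attained in the set obtained from $\Xi^i$ by replacing $R$ with $\sqrt{1+\varepsilon}\,R$. The proof of (ii) now applies to this set.
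\end{proof}

Two examples show the size of the improvement.

\medskip\noindent\textbf{A longer step along the path.} Take a singleton group with column $\e_1$ and weight $\alpha$, and a group of $n\ge3$ columns $\e_2,\e_3,\dots,\e_3$ with weight $w=\alpha\sqrt n$. Let $\y=(1+\alpha)\e_1+(1+w-\varepsilon)\e_2$, where $0<\varepsilon<\min(1,w)$. The solution is zero exactly for $\lambda\ge1$. For $\lambda<1$, the ball that \cite[Theorem 12]{TLFre} builds from $\lambda=1$ has center $\y+r\e_2$ and radius
\[
r=\tfrac12(1+w-\varepsilon)(1/\lambda-1).
\]
The second group is inactive if and only if $r\le\varepsilon/2$, and then $\theta^*=\y+2r\e_2$. For its first feature, (\ref{L2}) fails and $s_g^*=w-\varepsilon+r(1+\sqrt{n-1})$. So TLFre discards this feature only for $r<\varepsilon/(1+\sqrt{n-1})$. CoFre discards the whole group for all $r<\varepsilon/2$, since $U_1=w-\varepsilon+2r$. Its step in $1/\lambda$ is thus $(1+\sqrt{n-1})/2$ times longer, and reaches the point where the group enters the model.

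\medskip\noindent\textbf{The effect of coupling.} Let $\X_g$ have orthonormal columns, so that the ball in (\ref{L1}) is exactly the image of the dual ball. Let $r\le\min(1,w)$, $c_1=1+w-0.8r$, and $c_j=1-0.8r$ for $j\ge2$. Neither (\ref{L1}) nor (\ref{L2}) discards anything. However, $U_j=w-0.2r$ for $j\ge2$, so CoFre discards $n-1$ of the $n$ features.

\section{Sign-Determined Regularizers}\label{sec:sign}

When penalties overlap, no explicit decomposition of $\xi^*$ is available in general, and (\ref{active}) has no direct analogue. We replace it with a property of the regularizer along its zero coordinates.

\subsection{Definition and Examples}

\begin{definition}
A convex function $F:\R^p\to\R$ is \emph{sign-determined} if $F'(z;d)=F'(z';d)$ whenever $\sgn z=\sgn z'$ and $d$ is disjoint from $z$.
\end{definition}

In words, the first-order cost of activating new features depends on the signs of the active ones, but not on their magnitudes.

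\begin{proposition}\label{prop:examples}
Every nonnegative combination of the following functions is sign-determined:
\begin{enumerate}
\item separable convex functions, such as $\ell_1$, ridge and linear terms;
\item group norms $\|\beta_g\|_q$, for any index set $g$ and $1<q\le\infty$;
\item fusion terms $|\beta_i-a\beta_j|$, for $i\ne j$ and $a\ne0$;
\item $f(\beta)$, where $f$ is the Lov\'asz extension of a submodular set function $M$ with $M(\emptyset)=0$, and $f(|\beta|)$ if $M$ is also nondecreasing. The latter includes the sorted $\ell_1$ norm of SLOPE.
\end{enumerate}
\end{proposition}
\begin{proof}
Directional derivatives add, so we treat each term with $z$ and $d$ disjoint. In (i), the derivative equals $F'(0;d)$. In (ii), it is $\|d_g\|_q$ if $z_g=0$, and $0$ otherwise. In (iii), it is $|d_i-ad_j|$ if $z_i=z_j=0$, and $0$ if both are nonzero. If exactly one is nonzero, it is $\sgn(z_i-az_j)(d_i-ad_j)$, and this sign is fixed by $\sgn z$. In (iv), let $A=\{i:z_i>0\}$. For small $t>0$, a decreasing ordering of $z+td$ lists $A$, then the zero set of $z$, then the rest. By the sorting formula for $f$ \cite{Bach}, $f'(z;d)$ is the Lov\'asz extension of $S\mapsto M(A\cup S)-M(A)$ on the zero set, evaluated at $d$. For $f(|\beta|)$, use $|z+td|=|z|+t|d|$.
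\end{proof}

\subsection{Comparison of Sign Patterns}

Let $F$ be convex and $s\in\{-1,0,1\}^p$. We call a vector $d$, disjoint from $s$, \emph{self-supporting for $(F,s)$} if
\begin{equation}\label{self}
F'(s+d_T;\,d-d_T)<0\qquad\text{for every }T\subsetneq\supp d.
\end{equation}
If $s=0$, we say that $d$ is self-supporting for $F$. Adding $\frac12\|\cdot\|^2$ to $F$ does not affect (\ref{self}). All our results for general regularizers rest on the following lemma.

\begin{lemma}\label{lem:compare}
Let $F$ be strictly convex and sign-determined, with minimizer $b$. If $s\preceq b$ and $d$ is self-supporting for $(F,s)$, then $d\preceq b$.
\end{lemma}

Its proof uses the fact that a larger active set makes new features cheaper.

\begin{lemma}\label{lem:mono}
If $F$ is sign-determined, $z\preceq z'$, and $d$ is disjoint from $z'$, then $F'(z';d)\le F'(z;d)$.
\end{lemma}
\begin{proof}
For $\eta,t>0$, the vector $z+\eta z'$ has the signs of $z'$. By convexity,
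\[
F'(z';d)=F'(z+\eta z';d)\le\big(F(z+\eta z'+td)-F(z+\eta z')\big)/t.
\]
Let $\eta\downarrow0$ and then $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Consider the nonempty closed convex sets
\[
K=\{\beta:s_i\beta_i\ge|b_i|,\ i\in\supp s\},\qquad K'=\{\beta\in K:d_i\beta_i\ge0,\ i\in\supp d\}.
\]
A convex function on $\R^p$ with a unique minimizer has bounded sublevel sets, so $F$ has a minimizer $b'$ on $K'$. Let $T=\supp d\cap\supp b'$. Then $s+d_T\preceq b'$, and $d-d_T$ is disjoint from $b'$ and is a feasible direction in $K'$. If $T\ne\supp d$, Lemma \ref{lem:mono} gives
\[
F'(b';d-d_T)\le F'(s+d_T;d-d_T)<0,
\]
which contradicts the optimality of $b'$. Hence $d\preceq b'$, and the constraints added to $K$ are strict at $b'$. So $b'$ is a local, and therefore global, minimizer on $K$. Since $b\in K$, we conclude that $b'=b$.
\end{proof}

\section{The One-Step Screening Rule for Multiple Regularizers}\label{sec:prox}

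We state the rule in Section \ref{ssec:rule} and allow numerical error in Section \ref{ssec:inexact}. Section \ref{ssec:stable} identifies the features it eventually discards, and Section \ref{ssec:sharp} examines its assumptions.

\subsection{The Proposed Rule and Its Optimality}\label{ssec:rule}

Suppose that $\xi^*$ is known to lie in the open box
\[
Q=\{\xi:|\xi_i-c_i|<\rho_i,\ i=1,\dots,p\},\qquad\rho>0.
\]
Any bounded safe region supplies such a box. From a summary, take $\rho_i=r'\sigma_i$ with any $r'>r$. We define a vector $b$ in each of two cases.
\begin{enumerate}
\item[\textbf{(A)}] $\Omega-\|\cdot\|_{1,\rho}$ is convex. This holds if $\Omega$ is $\|\cdot\|_1$ plus a convex function and all $\rho_i\le1$. Put $b=\prox_{\Omega-\|\cdot\|_{1,\rho}}(c)$.
\item[\textbf{(B)}] $\Omega(\beta)=\Omega(|\beta|)$ for all $\beta$, and $\rho$ is arbitrary. Put $b=\prox_\Omega(|c|+\rho)$.
\end{enumerate}
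Neither computation involves the data matrix.

\begin{theorem}\label{thm:prox}
Let $\Omega$ be sign-determined, and suppose that (A) or (B) holds.
\begin{enumerate}
\item If $\xi^*\in Q$, then every solution of (\ref{prob}) satisfies
\begin{equation}\tag{ProxFre}
b_i=0\ \Rightarrow\ \beta_i^*=0.
\end{equation}
\item If $\xi^*\in Q$ for some data, then there are data with $\xi^*\in Q$ whose unique solution has support exactly $\supp b$. When $\rho_i=r'\sigma_i$ and $\cH$ consists of the singletons, these data can be chosen to fit $(c,r',\sigma)$.
\end{enumerate}
\end{theorem}

Part (ii) shows that no safe rule reading only the intervals can discard any further feature. A single instance activates all the retained features at once.

\begin{proof}
We first put the two cases in a common form. In case (B), we change signs so that $c\ge0$. Then $b\ge0$, because replacing $b$ by $|b|$ does not increase the proximal objective. Moreover, $\xi\in\partial\Omega(\beta)$ implies $\xi_j\beta_j\ge0$, as we see by flipping $\beta_j$ in the subgradient inequality. A common change of signs then gives $|\xi|\in\partial\Omega(|\beta|)$.

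Let $\Phi=\Omega-\|\cdot\|_{1,\rho}-\langle c,\cdot\rangle$ in case (A), and $\Phi=\Omega-\langle c+\rho,\cdot\rangle$ in case (B). Then $\Phi$ is sign-determined and $b$ minimizes $\Phi+\frac12\|\cdot\|^2$. For disjoint $z$ and $d$, with $d\ge0$ in case (B),
\begin{equation}\label{deriv}
\Phi'(z;d)=\Omega'(z;d)-\langle c,d\rangle-\|d\|_{1,\rho}.
\end{equation}

(i) Let $\xi\in Q\cap\partial\Omega(\beta)$. In case (B) we may assume that $\beta\ge0$, since $|\xi|\in Q$. For $T\subsetneq\supp\beta$ and $d=\beta-\beta_T$,
\begin{equation}\label{chain}
\Omega'(\beta_T;d)\le\Omega(\beta)-\Omega(\beta_T)\le\langle\xi,d\rangle<\langle c,d\rangle+\|d\|_{1,\rho}.
\end{equation}
By (\ref{deriv}), $\beta$ is self-supporting for $\Phi$. Lemma \ref{lem:compare}, applied to $\Phi+\frac12\|\cdot\|^2$, gives $\beta\preceq b$.

(ii) The vector $b$ is itself self-supporting for $\Phi$, since for $T\subsetneq\supp b$,
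\begin{equation}\label{bself}
\Phi'(b_T;b-b_T)\le\Phi(b)-\Phi(b_T)\le\tfrac12\|b_T\|^2-\tfrac12\|b\|^2<0.
\end{equation}
Put $m_i=c_i+\kappa\rho_i\sgn b_i$. For $\kappa=1$, (\ref{deriv}) and (\ref{bself}) show that
\begin{equation}\label{mself}
b\text{ is self-supporting for }\Omega-\langle m,\cdot\rangle.
\end{equation}
This is a finite set of strict inequalities, so it also holds for some $\kappa\in(0,1)$. Fix such a $\kappa$; then $m\in Q$.

Next we construct a separable function whose negative gradient stays in $Q$. Choose $t_i$ with $c_i+\rho_i\tanh t_i=m_i$, and let
\[
\psi(\beta)=\sum\nolimits_i\big(\rho_i\log\cosh(\beta_i-t_i)-c_i\beta_i\big).
\]
Then $-\nabla\psi(\beta)\in Q$ for all $\beta$, and $-\nabla\psi(0)=m$. The function $F=\Omega+\psi$ is strictly convex and sign-determined. By assumption, $\Omega$ has a subgradient $\xi^0\in Q$ at some point. Hence, for a constant $C$,
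\[
F(\beta)\ge\sum\nolimits_i(\rho_i-|\xi_i^0-c_i|)\,|\beta_i|-C.
\]
So $F$ has a minimizer $\beta$, and $\xi=-\nabla\psi(\beta)$ lies in $Q\cap\partial\Omega(\beta)$.

For disjoint $z$ and $d$ we have $F'(z;d)=\Omega'(z;d)-\langle m,d\rangle$. By (\ref{mself}) and Lemma \ref{lem:compare}, $b\preceq\beta$. The proof of (i) gives $\supp\beta\subseteq\supp b$, so the supports are equal. Lemma \ref{lem:real} supplies the data.
\end{proof}

\begin{remark}
The safety of CoFre and ProxFre uses only the inclusion $\xi^*\in\partial\Omega(\beta^*)$ and the bounds on $\xi^*$. It therefore holds for any differentiable convex loss, with $-\lambda\xi^*$ the gradient of the loss at $\beta^*$.
\end{remark}

\subsection{Screening with Inexact Proximal Steps}\label{ssec:inexact}

For overlapping groups, $b$ is computed numerically, and a small entry cannot safely be read as zero. The following procedure avoids this difficulty. Fix $\varepsilon>0$, and let $\Phi_+$ and $b^+$ correspond to the half-widths $\rho_i+\varepsilon$. We assume (A) for these half-widths, or (B). Start from $s=0$.
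\begin{enumerate}
\item[\textbf{Step 1}.] Let $d$ minimize $\Phi_+'(s;d)+\frac12\|d\|^2$ over vectors disjoint from $s$. Compute $\tilde d$ with $\|\tilde d-d\|_\infty\le\varepsilon/2$.
\item[\textbf{Step 2}.] If $\|\tilde d\|_\infty\le\varepsilon/2$, stop and discard the features with $s_i=0$.
\item[\textbf{Step 3}.] Otherwise, set $s_i=\sgn\tilde d_i$ wherever $|\tilde d_i|>\varepsilon/2$, and return to Step 1.
\end{enumerate}

\begin{proposition}
For sign-determined $\Omega$, the procedure stops within $p+1$ rounds, and then $\supp b\subseteq\supp s\subseteq\supp b^+$.
\end{proposition}
\begin{proof}
Every round but the last enlarges $\supp s$. We show by induction that $s\preceq b^+$. For $T\subsetneq\supp d$ and $t>0$,
\[
\Phi_+'(s+d_T;d-d_T)=\Phi_+'(s+td_T;d-d_T)\le\big(\Phi_+(s+td)-\Phi_+(s+td_T)\big)/t.
\]
As $t\downarrow0$, the right side tends to $\Phi_+'(s;d)-\Phi_+'(s;d_T)\le\frac12\|d_T\|^2-\frac12\|d\|^2<0$. So $d\preceq b^+$ by Lemma \ref{lem:compare}. Step 3 records only signs of nonzero entries of $d$, which proves the claim.

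At termination, $\|d\|_\infty\le\varepsilon$. On vectors disjoint from $s$, the function $\Phi_+'(s;\cdot)$ is sublinear and has the subgradient $-d$ at $d$, hence also at $0$. Thus $\Phi_+'(s;u)\ge-\varepsilon\|u\|_1$. By (\ref{deriv}), $\Phi'(s;u)\ge0$ for all $u$ disjoint from $s$, with $u\ge0$ in case (B).

By (\ref{deriv}) and (\ref{bself}), $b$ is self-supporting for $\Phi_+$, so $b\preceq b^+$. Hence $b_T\preceq s$ for $T=\supp b\cap\supp s$. If $T\ne\supp b$, Lemma \ref{lem:mono} and (\ref{bself}) give the contradiction $0\le\Phi'(s;b-b_T)\le\Phi'(b_T;b-b_T)<0$.
\end{proof}

Step 1 needs only objective accuracy $\varepsilon^2/8$, and the proof of Proposition \ref{prop:examples} gives its objective explicitly. For sums of $\ell_1$, $\ell_2$ and $\ell_\infty$ group norms, fusion terms and sorted $\ell_1$ norms, the ellipsoid method \cite{GLS} therefore runs the procedure in time polynomial in the input size and $\log(1/\varepsilon)$.

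\subsection{The Set of Features That Are Eventually Discarded}\label{ssec:stable}

We now give a guarantee for each fixed data set. The \emph{$v$-perturbed problem} is (\ref{prob}) with $\Omega$ replaced by $\Omega-\langle v,\cdot\rangle$. Let
\[
\gamma_i=\inf\{\|v\|:\text{the $v$-perturbed problem has a solution with }\beta_i\ne0\}.
\]
We call feature $i$ a \emph{stable zero} if $\gamma_i>0$. A certificate that stays valid under small perturbations can discard no other feature.

\begin{theorem}\label{thm:stable}
Let $\Omega$ be sign-determined and coercive. Suppose that $\xi^*\in Q$ and that (A) or (B) holds.
\begin{enumerate}
\item Every feature discarded by ProxFre is a stable zero.
\item ProxFre discards feature $i$ whenever $2(1+\|\X\|_2^2/\lambda)\|\rho\|\le\gamma_i$.
\end{enumerate}
Hence, along any sequence of such boxes with $\rho\to0$, ProxFre discards exactly the stable zeros after finitely many steps.
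\end{theorem}
\begin{proof}
(i) A coercive convex function grows at least linearly. So solutions $\beta^v$ of the perturbed problems stay bounded as $v\to0$, and their cluster points solve (\ref{prob}). Therefore the subgradients $\X^T(\y-\X\beta^v)/\lambda+v\in\partial\Omega(\beta^v)$ tend to $\xi^*$, and lie in $Q$ for small $v$. The proof of Theorem \ref{thm:prox}(i) gives $\supp\beta^v\subseteq\supp b$.

(ii) Fix a solution $\beta^*$. In case (B), change signs so that $\beta^*,\xi^*\ge0$, and then replace $c$ by $|c|$. This keeps $\xi^*$ in $Q$ and leaves $b$ unchanged. In both cases we now have $\beta^*\preceq b$.

Take $m\in Q$ satisfying (\ref{mself}), and put $\beta=\prox_\Omega(\beta^*+m)$ and $\xi=\beta^*+m-\beta\in\partial\Omega(\beta)$. Since $\langle\beta^*,b-b_T\rangle\ge0$ for all $T$, the vector $b$ is self-supporting for $\Omega-\langle\beta^*+m,\cdot\rangle$. Lemma \ref{lem:compare} gives $b\preceq\beta$.

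We have $\beta^*=\prox_\Omega(\beta^*+\xi^*)$, and both $\prox_\Omega$ and $I-\prox_\Omega$ are nonexpansive. So $\|\beta-\beta^*\|$ and $\|\xi-\xi^*\|$ are at most $\|m-\xi^*\|<2\|\rho\|$. The vector $\beta$ solves the $v$-perturbed problem with
\[
v=\xi-\xi^*+\X^T\X(\beta-\beta^*)/\lambda,\qquad\|v\|<2(1+\|\X\|_2^2/\lambda)\|\rho\|\le\gamma_i.
\]
Thus $\beta_i=0$, and so $b_i=0$.
\end{proof}

For example, let the groups be the three pairs in $\{1,2,3\}$ with unit weights, and let $\X=I$ and $\y=\lambda(1,1,1)^T$. Since $\Omega\ge\sqrt2\|\cdot\|_1$, we have $\beta^*=0$ and $\xi^*=(1,1,1)^T$. No group contains another and $\|\xi^*_g\|>1$, so a test based on nested groups, as in \cite{LX}, discards nothing even at radius zero. ProxFre discards everything once $|c_i|+\rho_i\le\sqrt2$ for all $i$.

\subsection{Sharpness of the Assumptions}\label{ssec:sharp}

The next theorem characterizes the seminorms that can be added to an $\ell_1$ and a group penalty without making the rule unsafe.

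\begin{theorem}\label{thm:necessary}
Let $\Omega_0$ be a seminorm. The rule of case (A) is safe for all regularizers $\Omega=a\Omega_0+\|\beta\|_1+w\|\beta_g\|$, with $a,w>0$ and $g$ arbitrary, and all boxes with $\rho_i\le1$, if and only if $\Omega_0$ is sign-determined.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:prox}. Conversely, suppose that $\Omega_0'(z;d)<\Omega_0'(z';d)$, where $\sgn z=\sgn z'$ and $d$ is disjoint from $z$. Then $z,d\ne0$. By homogeneity we may assume that $\|d\|=1$ and $\|z'\|_\infty\le1$. Let $g$ be the zero set of $z$.

Choose $\eta'\in\partial\Omega_0(z')$ with $\langle\eta',d\rangle=\Omega_0'(z';d)$. Let $\beta=z+td$ and $\eta\in\partial\Omega_0(\beta)$. We have
\[
\langle\eta,d\rangle\le\big(\Omega_0(z+2td)-\Omega_0(z+td)\big)/t\to\Omega_0'(z;d)\qquad(t\downarrow0),
\]
so we can fix $t>0$ with $\langle\eta-\eta',d\rangle<0$. Put $\Delta=a(\eta-\eta')$, with $a>0$ so small that $\|\Delta\|_\infty<\min_{i\notin g}|z'_i|$. Choose $\varepsilon\in(0,1)$ with $\varepsilon+\langle\Delta,d\rangle<0$. For large $w$, the vector $u=(w+\varepsilon)d+\Delta_g$ satisfies
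\[
\|u\|^2=w^2+2w(\varepsilon+\langle\Delta,d\rangle)+\|\varepsilon d+\Delta_g\|^2\le w^2.
\]
Take $\rho_i=1$ and $c=z'+a\eta'+u$. Since $a\eta'+u$ is a subgradient of $\Omega-\|\cdot\|_1$ at $z'$, we have $b=z'$, and the rule discards $g$.

On the other hand, $\xi=a\eta+\sgn\beta+wd\in\partial\Omega(\beta)$. The difference $\xi_i-c_i$ equals $\sgn d_i-\varepsilon d_i$ for $i\in g$, and $\sgn z'_i-z'_i+\Delta_i$ for $i\notin g$. Both lie in $(-1,1)$, so $\xi\in Q$. As $\beta_g\ne0$, Lemma \ref{lem:real} gives data on which the rule is unsafe.
\end{proof}

When the $\ell_1$ weight is $1$, case (A) covers all half-widths up to $1$. Beyond this threshold, no polynomial-time rule is optimal for the whole class unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix a rational $\varepsilon>0$. Let $\Omega$ be the sum of $\|\beta\|_1$, fusion terms and one group norm, and let $Q$ have half-widths at most $1+\varepsilon$. It is NP-hard to decide whether some data with $\xi^*\in Q$ have a nonzero solution.
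\end{theorem}
\begin{proof}
We reduce from Max-Cut. Given a graph with $p$ vertices and edge set $E$, and an integer $k\ge1$, let $a=\varepsilon/p$, $c=0$, $\rho_i=1+a\deg(i)$ and
\[
\Omega(\beta)=\|\beta\|_1+a\sum\nolimits_{ij\in E}|\beta_i+\beta_j|+a(2k-1)\|\beta\|_\infty.
\]
The subgradients of this norm at nonzero points form the boundary of its dual unit ball $D$. By Lemma \ref{lem:real}, the question is whether $Q$ meets that boundary. Since $Q$ is open, convex and contains $0$, this happens exactly when $Q\not\subseteq D$. Equivalently, $\|\beta\|_{1,\rho}>\Omega(\beta)$ for some $\beta$ with $\|\beta\|_\infty=1$, that is,
\[
\sum\nolimits_{ij\in E}\big(|\beta_i|+|\beta_j|-|\beta_i+\beta_j|\big)>2k-1.
\]
A summand equals $2\min(|\beta_i|,|\beta_j|)$ if $\beta_i\beta_j<0$, and $0$ otherwise. So the maximum of the left side is twice the maximum cut, and the answer is yes exactly when some cut has at least $k$ edges.
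\end{proof}

\section{Extension to Tree Lasso and Nonnegative Models}\label{sec:ext}

\subsection{Tree Lasso with Spectral Norms}

The tree Lasso rule of \cite{MLFre} also reads spectral norms, which ProxFre ignores. We show that these can be used almost optimally. Let $\cH$ be a tree of index sets, whose leaves are the singletons and in which the children of each internal node partition it. Let $\Omega(\beta)=\sum_{g\in\cH}w_g\|\beta_g\|$ with $w_g\ge0$.

\begin{theorem}
For $\varepsilon>0$, there is a safe rule that reads $(c,r,\sigma)$, runs in time polynomial in $p$, $1/\varepsilon$ and $\max\sigma_g/\min\sigma_g$, and has the following property. If $c\in\partial\Omega(0)$, each retained feature is active for some data that fit $(c,\sqrt{1+\varepsilon}\,r,\sigma)$.
\end{theorem}

The condition on $c$ says that the center is dual feasible, as it is for GAP balls. For unit columns and exact spectral norms, $\max\sigma_g/\min\sigma_g\le\sqrt p$.

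\begin{proof}
Let $\tau=\varepsilon r^2\min_g\sigma_g^2/p$. Call a vector $k$ of positive integers \emph{admissible} if $\tau\sum_{j\in g}k_j\le(1+\varepsilon)r^2\sigma_g^2$ for all $g\in\cH$. Retain feature $i$ if ProxFre, in case (B) with $\rho_j=\sqrt{\tau k_j}$, retains it for some admissible $k$.

The vector $k_j=\lfloor(\xi_j^*-c_j)^2/\tau\rfloor+1$ is admissible and its box contains $\xi^*$, so the rule is safe. If $c\in\partial\Omega(0)$, every box contains a subgradient. For a retained feature $i$, the proof of Theorem \ref{thm:prox}(ii) then gives $\xi\in\partial\Omega(\beta)$ in an admissible box with $\beta_i\ne0$. We have $\|\xi_g-c_g\|<\sqrt{1+\varepsilon}\,r\sigma_g$ for all $g$, so Lemma \ref{lem:real} applies.

It remains to evaluate the rule. By \cite{JMOB,LiuYe}, $\prox_\Omega$ is the composition of the maps $\beta_g\mapsto(1-w_g/\|\beta_g\|)_+\beta_g$, with children applied before parents. The norm of block $g$ just after its own step is $\nu_j=(|c_j|+\sqrt{\tau k_j}-w_j)_+$ at a leaf, and
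\[
\nu_g=\Big(\big(\textstyle\sum_{h\text{ child of }g}\nu_h^2\big)^{1/2}-w_g\Big)_+
\]
at an internal node. Feature $i$ survives if and only if $\nu_g>0$ for all $g\ni i$. Fix $i$. For each node $g$ and each value of $\sum_{j\in g}k_j$, record the largest $\nu_g$ compatible with the admissibility and positivity constraints in its subtree. Since $\nu_g$ is nondecreasing in the values of its children, the tables can be merged one child at a time by $(\max,+)$ convolution of the squares. Each table has at most $(1+\varepsilon)r^2\max_g\sigma_g^2/\tau$ entries. Feature $i$ is retained exactly when the root has a feasible entry.
\end{proof}

\subsection{Nonnegative Models}

\begin{proposition}
Add the constraint $\beta\ge0$ to (\ref{prob}), and let $\Omega$ be sign-determined. If $\xi_i^*<u_i$ for all $i$, then every solution satisfies $\beta^*\preceq\prox_\Omega(u)$.
\end{proposition}
\begin{proof}
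Each truncation $\beta^*_T$ is feasible, so the first two inequalities of (\ref{chain}) still hold for $(\beta^*,\xi^*)$. Also $\langle\xi^*,d\rangle<\langle u,d\rangle$ for nonzero $d\ge0$. Thus $\beta^*$ is self-supporting for $\Omega-\langle u,\cdot\rangle$, and Lemma \ref{lem:compare} applies.
\end{proof}

For $\Omega=\|\cdot\|_1$, this recovers the DPC test of \cite{TLFre} for nonnegative Lasso.

\section{Conclusion}

We have replaced the two tests of TLFre with a coupled test that is never weaker, is optimal for its inputs on standardized features, and costs only a sort per group. We have also shown that one proximal step gives the optimal interval-based rule for sums of overlapping group, fused and sorted $\ell_1$ penalties. This rule eventually finds all stable zeros, and its assumptions are sharp in the sense of Theorems \ref{thm:necessary} and \ref{thm:hard}. Our results are theoretical, and we have not measured running times. Rules that read more of the data, such as the Gram matrix of a group, may discard more. The optimal use of spectral norms under general overlaps, and the optimal detection of equal coefficients in fused models, remain open.

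\end{document}
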